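# How Much Benefit Do Neighbour Cost Probabilities Guarantee for Local Search?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wallace compares local descent with blind search using two statistics of a landscape: the probability $p$ of each cost, and the probability $pn$ of a neighbour's cost, averaged over each cost level. This paper asks how quickly the best local search method reaches a target cost on the worst landscape with these statistics. Neighbourhoods are symmetric, and a method may draw random points and neighbours of points already drawn.

The statistics alone guarantee at most a factor of two over blind search. If the landscape also has edge expansion $\phi>0$ on specified cost levels, the answer is governed by the value $\varepsilon$ of an explicit linear program. A flat-histogram search, which uses only $p$, takes at most $1/\varepsilon$ expected steps times a polynomial in the number of levels, $1/\phi$ and $\log(1/\min p)$. Conversely, every method needs $1/(2\varepsilon)$ expected steps on a landscape with exactly the same statistics and expansion $\phi-4\varepsilon$. Neither bound assumes locality or monotonicity. On a benchmark satisfying Wallace's conditions, flat-histogram search guarantees an exponential gain, while descent with blind restarts guarantees at most a factor of six.

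## 1 Introduction

### 1.1 Cost levels and landscapes

Wallace (2024) gives conditions on $p$ and $pn$ under which local descent is beneficial, meaning that it reaches a target cost in no more expected steps than blind search. The conditions are attractive because they constrain only averages over cost levels.

To count the steps of a descent, that paper draws the cost of each neighbour afresh from $pn$. We call this the *level model*. It is exact when points of equal cost have identical neighbour cost probabilities. In an actual landscape, however, the points of cost $k$ that are easy to reach need not be the points of cost $k$ that lead onwards.

We therefore ask what $p$ and $pn$ guarantee on *every* landscape that has them, and which method secures the guarantee.

Without further information the guarantee is at most a factor of two, because the landscape may fall into small pieces. We exclude this by assuming edge expansion, which can be a property of the neighbourhood operator alone. Expansion forces any funnel around the target to widen at a certain rate. The table $pn$ limits the cost levels through which the funnel can pass, and $p$ limits the number of points among which its entrances can be hidden.

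These are linear constraints. Our main result is that the resulting linear program determines the worst-case number of steps, up to the polynomial factor and the small change in expansion stated above. The same simple method meets this bound for all statistics. It accepts a move from cost $k$ to cost $k'$ with probability $\min\{1,p(k)/p(k')\}$, and occasionally restarts.

### 1.2 Structure of the paper

Section 2 reviews related work. Section 3 defines landscapes, proves the factor of two and introduces expansion. Section 4 gives the linear program and the upper and lower bounds. Section 5 evaluates them for a problem class and a benchmark, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Related Work

### 2.1 Locality

The analysis in Wallace (2024) develops that of Wallace and Aleti (2020) and Wallace (2021). Its Neighbours' Similar Cost property (NSC) is a monotonicity condition on the ratio of $pn$ to $p$. The joint distribution of neighbouring costs is also known as the fitness cloud (Vérel et al., 2003). Counterexamples have long shown that summary statistics can misjudge difficulty (Jansen, 2001). Our aim is to compute the worst case for every table of statistics.

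Le Gall and Tamaki (2026) combine locality with the scarcity of good points to obtain exponential savings for classes of constraint problems on bit strings. Their arguments use the geometry of the hypercube. We allow any symmetric neighbourhood, and also prove lower bounds.

### 2.2 Flat histograms

Weighting each cost by $1/p(k)$ is the multicanonical method of Berg and Neuhaus (1992). Hesselbo and Stinchcombe (1995) ask which weighting has the best worst case. They show that a related weighting yields samples within a logarithmic factor as informative as those of any monotone rival. Wang and Okabe (2002) test flat-histogram methods as optimisers, and Dayal et al. (2004) study their limitations.

The acceptance rule below is therefore not new. What we add is a comparison of its hitting time with that of all local search methods, including methods with populations and memory.

### 2.3 Expansion

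Building on Aldous and Vazirani (1994), Dimitriou and Impagliazzo (1996) give sufficient conditions for successful search. These involve expansion inside the subgraphs of points better than a threshold. We assume expansion only in the whole graph, so local optima are allowed. Brânzei et al. (2024) prove lower bounds for finding a local optimum on an expander, without prescribing cost probabilities.

Our proofs use three standard tools: orientations with bounded in-degree (Hakimi, 1965), the decomposition of a flow with gains into paths, and the energy calculation for reversible walks (Doyle and Snell, 1984).

## 3 Properties needed for a guaranteed benefit

### 3.1 Definitions

**Definition 1 (Landscape).** A landscape consists of a finite set $X$, an integer cost function $f$, and a symmetric probability distribution $Q$ on $X\times X$ whose marginal $\pi(x)=\sum_y Q(x,y)$ is positive.

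When every point has $n$ neighbours, $Q$ is uniform on ordered pairs of neighbours and $\pi$ is uniform on $X$.

A *blind step* draws a point from $\pi$. A *neighbour step* chooses any previously drawn point $x$ and draws $y$ with probability $Q(x,y)/\pi(x)$. A *method* is any randomised rule for choosing the next step from the history. It stops on drawing a point of cost at most $t$.

We use the following symbols.

- $K$ is the set of costs that occur, and $\kappa=|K|$.
- $p(k)$ is the probability under $\pi$ of cost $k$, and $m=\log_2(1/\min_k p(k))$.
- $J(i,j)$ is the probability under $Q$ of the pair of costs $(i,j)$, and $pn(i,j)=J(i,j)/p(i)$. The symmetric table $J$ carries the same information as $p$ and $pn$ together.
- $T$ is the set of points of cost at most $t$, and $q=\pi(T)$. We assume $0<q<1$, so $m\ge1$.
- $blind(t)=1/q$ is the expected number of steps of blind search. The *gain* of a method is $blind(t)$ divided by its expected number of steps.

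### 3.2 Cost probabilities alone

**Lemma 1 (Hidden set).** *Assuming $T\subseteq U$, $\pi(U)\le\theta$, and $Q(x,U)\le\theta\pi(x)$ for all $x\notin U$, every method needs at least $1/\theta$ expected steps, even if it knows the landscape.*

*Proof.* Until a point of $U$ has been drawn, each step draws one with conditional probability at most $\theta$. ∎

**Theorem 2 (Factor of two).** *For every $J$ there is a landscape with statistics $J$ on which every method has gain at most $2$.*

*Proof.* Take a point $(i,j)$ of cost $i$ whenever $J(i,j)>0$. Put $Q((i,j),(j,i))=J(i,j)$, and let $Q$ be zero elsewhere. The set $U=\{(i,j):\min(i,j)\le t\}$ has probability at most $2q$, and no point outside it has a neighbour in it. Apply Lemma 1. ∎

The constant cannot be lowered. Suppose all neighbours of target points have costs in a set $K'$ of non-target levels. Repeatedly draw a blind point, and draw one neighbour if its cost is in $K'$. A round succeeds with probability $2q$ and has mean length $1+p(K')$. The gain is thus $2/(1+p(K'))$, and $p(K')$ can be arbitrarily small.

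### 3.3 Expansion

Fix a set $A\subseteq K$, for example the levels below a starting cost. Let $X_A$ be the set of points with cost in $A$.

**Definition 2 (Expansion).** A landscape has expansion $\phi$ on $A$ if
$$Q(S,X\setminus S)\ge\phi\,\pi(S)\qquad\text{for all }S\subseteq X_A .$$
Let $\mathcal C(\phi)$ be the class of such landscapes with statistics $J$. Let $best(\phi)$ be the infimum, over methods, of the worst-case expected number of steps on $\mathcal C(\phi)$.

For bit flips on $\{0,1\}^n$, expansion can be read off from $p$. At least $|S|\log_2(2^n/|S|)$ edges leave any set $S$ (Harper, 1964), so every cost function has expansion $\log_2(1/p(A))/n$ on $A$.

From now on $0<\phi<1$, the class $\mathcal C(\phi)$ is nonempty, and
$$\mu=\frac{1+\phi}{1-\phi}.$$

An *orientation* of $Q$ is a function $a\ge0$ with $a(x,y)+a(y,x)=Q(x,y)$. We call $a(x,y)$ the weight of the arc from $x$ to $y$. Write $out(x)=\sum_y a(x,y)$ and $in(x)=\sum_y a(y,x)$, so that $out(x)+in(x)=\pi(x)$.

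**Lemma 3 (Orientation).** *A landscape has expansion $\phi$ on $A$ if and only if some orientation satisfies*
$$out(x)-in(x)\ge\phi\,\pi(x)\qquad\text{for all }x\in X_A. \tag{1}$$
*The "if" direction holds for every real $\phi$.*

The proof is in Appendix A. Condition (1) is equivalent to $out(x)\ge\mu\, in(x)$.

## 4 Expected number of steps

### 4.1 Definitions and Lemmas

We split each cost level into an *inner* cell, which belongs to a funnel around the target, and an *outer* cell.

**Definition 3 (Funnel table).** A funnel table gives a weight $B(v,v')\ge0$ to the arc from each cell $v$ to each cell $v'$. Define $out$ and $in$ as above, and call $out(v)+in(v)$ the *mass* of $v$. We require:

- **(F1)** $\bar B(i,j)+\bar B(j,i)=J(i,j)$, where $\bar B(i,j)$ is the total weight from level $i$ to level $j$.
- **(F2)** $out(v)\ge\mu\,in(v)$ for every cell with level in $A$.
- **(F3)** Outer cells of cost at most $t$ have mass zero, and arcs from outer to inner cells have weight zero.

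**Definition 4 (Visibility).** Let $M$ be the total mass of the inner cells. Let $\alpha(k)$ be the total weight from inner cells to the outer cell of level $k$. The visibility of the target is
$$\varepsilon=\min_{B}\Big(M+\sum_{k\in K}\frac{\alpha(k)}{p(k)}\Big), \tag{2}$$
where the minimum is over funnel tables.

The first term measures entry to the funnel by a blind step. The others measure entry by a neighbour step from level $k$.

This is a linear program with $O(\kappa^2)$ variables. Summing an orientation from Lemma 3 over cost levels, and using only inner cells, gives a table of value $1$. Hence $q\le\varepsilon\le1$.

**Definition 5 (Flat-histogram search).** Start with a blind step. At a current point of cost $k>t$:

- with probability $p(k)/(1+p(k))$, take a blind step and move to the point drawn;
- otherwise draw a neighbour, of cost $k'$ say, and move to it with probability $\min\{1,p(k)/p(k')\}$.

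The search stops as soon as it draws a target point. Its expected number of steps is written $flat(t)$.

We connect these two definitions through an energy. Put $\bar p(x)=p(f(x))$ for $x\notin T$, and $\bar p(x)=0$ for $x\in T$. Define
$$c(x,y)=\frac{Q(x,y)}{\max\{\bar p(x),\bar p(y)\}},$$
with $c(x,y)=0$ when both points are in $T$, and
$$\mathcal E(\psi)=\sum_x\pi(x)\psi(x)^2+\frac12\sum_{x,y}c(x,y)\big(\psi(x)-\psi(y)\big)^2 .$$

The first lemma says that a slow search yields a function of small energy. The second turns any such function into a funnel table of small value.

**Lemma 4 (Steps and energy).** *On every landscape there is a function $\psi$, equal to $1$ on $T$, with*
$$flat(t)\le1+\kappa/\mathcal E(\psi).$$

**Lemma 5 (Cutting).** *Assuming the landscape is in $\mathcal C(\phi)$ and $\psi=1$ on $T$, it follows that*
$$\varepsilon\le\frac{10m}{\phi^2}\,\mathcal E(\psi).$$

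Both are proven in Appendix A. It matters that Lemma 5 is linear in the energy. The square root in the usual Cheeger argument would leave an exponential gap between our bounds when $\varepsilon$ is exponentially small.

### 4.2 Proofs of the upper and lower bounds

**Theorem 6 (Upper bound).** *On every landscape in $\mathcal C(\phi)$,*
$$flat(t)\le\frac{11\kappa m}{\phi^2\,\varepsilon}.$$

*Proof.* Combine Lemmas 4 and 5, and use $\varepsilon\le1$. ∎

**Theorem 7 (Lower bound).** *There is a landscape in $\mathcal C(\phi-4\varepsilon)$ on which every method needs at least $1/(2\varepsilon)$ expected steps.*

*Proof.* Take an optimal table. Call level $k$ *thin* if its outer cell has mass less than $p(k)/2$. At each thin level, redirect all arcs from inner cells to its outer cell so that they end at its inner cell. Call the result $B'$.

Let the points be the cells of positive mass under $B'$, and put $Q(v,v')=B'(v,v')+B'(v',v)$. No arc has changed its levels, so this landscape has statistics $J$, and $B'$ is an orientation of it.

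We first check expansion. Outer cells have only lost incoming arcs, so (F2) still holds for them. Consider the inner cell of a thin level $k\in A$, with new mass $\pi(v)>p(k)/2$. It has gained incoming weight $\alpha(k)\le\varepsilon p(k)\le2\varepsilon\pi(v)$. Therefore
$$out(v)-in(v)\ge\phi\big(\pi(v)-\alpha(k)\big)-\alpha(k)\ge(\phi-4\varepsilon)\pi(v).$$
All other cells are unchanged, so Lemma 3 gives expansion $\phi-4\varepsilon$.

Now let $U$ be the set of inner cells. It contains $T$, and $\pi(U)\le M+\sum_k\alpha(k)\le\varepsilon$. The outer cell of a thin level has no neighbour in $U$. The outer cell $v$ of any other level $k$ has
$$Q(v,U)=\alpha(k)\le\varepsilon p(k)\le2\varepsilon\pi(v).$$
Apply Lemma 1 with $\theta=2\varepsilon$. ∎

Thus the gain guaranteed by the statistics is governed by $\varepsilon/q$. When the required number of steps is exponentially large, the change $4\varepsilon$ in expansion is exponentially small. For most values of $\phi$ the change can be removed altogether.

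**Theorem 8 (Optimality of flat-histogram search).** *Fix $J$, $A$, $t$ and $\eta>0$. On every landscape in $\mathcal C(\phi)$,*
$$flat(t)\le\frac{44\kappa m}{\phi^2}\max\{best(\phi-\eta),\,1/\eta\}.$$
*Outside a set of values of $\phi$ of Lebesgue measure at most $m\eta$, the same bound holds with $best(\phi)$ in place of $best(\phi-\eta)$.*

*Proof.* If $4\varepsilon>\eta$, then $1/\varepsilon<4/\eta$. Otherwise Theorem 7 gives $1/\varepsilon\le2\,best(\phi-\eta)$. Theorem 6 now gives the first claim, and also the second whenever $best(\phi-\eta)\le2\,best(\phi)$.

The function $best$ is nonincreasing and lies between $1$ and $1/q\le2^m$. So the last inequality fails at no more than $m$ terms of any arithmetic progression with difference $\eta$. Integrating over the offset of the progression bounds the exceptional set. ∎

The methods competing in $best$ may be tailored to $pn$, $A$ and $\phi$. Flat-histogram search uses none of these.

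### 4.3 Conductance and neighbourhood size

The landscape of Theorem 7 is weighted, and need not expand outside $A$. The next two theorems address these points separately. Their proofs are in Appendix B.

A landscape has *conductance* at least $\phi$ if $Q(S,X\setminus S)\ge\phi\pi(S)$ whenever $\pi(S)\le1/2$. This condition does not mention costs.

**Theorem 9 (Conductance).** *Assume some landscape with statistics $J$ has conductance at least $\phi$, and compute $\varepsilon$ with $A=\{k:p(k)\le1/(2\kappa)\}$. Then the bound of Theorem 6 holds on all such landscapes. There is also a landscape with statistics $J$ and conductance at least $\phi-4\kappa\varepsilon$ on which every method needs at least $1/(2\kappa\varepsilon)$ expected steps.*

**Theorem 10 (Fixed neighbourhood size).** *Assume $J$ and $\phi$ are rational, and fix $n\ge1$. Allow a step to request any one of the $n$ numbered neighbours of a drawn point. For every method that learns edges only through its steps, there is an $n$-regular multigraph landscape in $\mathcal C(\phi-4\varepsilon-2/n)$ on which it needs at least $1/(12n\varepsilon)$ expected steps.*

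## 5 Calculating visibility for a problem class

### 5.1 Bounded cost difference

Wallace's benchmarks bound the cost difference between neighbours by a number $b$. In this case the linear program can be estimated by hand.

**Theorem 11.** *Assume $A=\{k:k\le s\}$ for an integer $s\ge t$, and $pn(i,j)=0$ whenever $|i-j|>b$. Then*
$$\varepsilon\ge\phi^2\mu^{\lfloor(s-t)/b\rfloor-1}q.$$
*If also $b=1$, $K$ is an interval, and $pn(k,k+1)-pn(k,k-1)\ge\phi$ for all $k\in A$, then*
$$\varepsilon\le\frac{3\mu^{s-t}q}{\phi}\qquad\text{and}\qquad best(\phi)\ge\frac{\phi}{3\mu^{s-t}q}.$$

The proof is in Appendix B. Under the second set of conditions the best guaranteed gain is $\mu^{s-t}$, up to the polynomial factor, whatever the other details of $pn$.

### 5.2 Benchmark example

Take $K=\{0,\dots,N\}$ with $N\ge3$, target $t=0$, and $p(k)=9^kq$. Put $pn(k,k+1)=3/4$ for $k<N$ and $pn(k,k-1)=1/12$ for $k>0$. Give the remaining probability to $pn(k,k)$. With $w=3q/4$ we have $J(k,k+1)=J(k+1,k)=9^kw$.

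For $0<k<N$, Wallace's neighbourhood weights $r(k,\delta)=pn(k,k\pm\delta)/p(k\pm\delta)$ are
$$r(k,0)=\frac1{6p(k)},\qquad r(k,1)=\frac{15}{164\,p(k)},\qquad r(k,\delta)=0\quad(\delta>1).$$
They decrease in both arguments, and $pn(k,k-1)\ge r(k,1)p(k-1)$. So Full NSC holds below level $N$. In the level model with unbounded neighbourhoods, a descent from cost $k$ takes $12k$ expected steps.

Now take $A=\{0,\dots,N-1\}$ and $\phi=1/5$, so $\mu=3/2$. Theorems 6 and 11 give the second and third rows of the following table. The fourth row is proven below.

| Search | Expected steps |
|---|---|
| Local descent in the level model | $O(N)$ |
| Best method, worst landscape in $\mathcal C(1/5)$ | $\Omega(6^N)$ |
| Flat-histogram search, worst landscape in $\mathcal C(1/5)$ | $O(N^2\,6^N)$ |
| Any descent method, worst landscape in $\mathcal C(1/5)$ | $\Omega(9^N)$ |
| Blind search | $\Theta(9^N)$ |

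**Worsening moves are necessary.** A *descent method* draws neighbours only of points reached from a blind draw by non-worsening moves. Wallace's local blind descent is one, whatever its starting cost.

Take points $z_0,\dots,z_{N+2}$ with costs $0,1,2,1,2,3,\dots,N$, and an arc of weight $\mu^iw$ from each $z_i$ to $z_{i+1}$. Put $Q(z_0,z_0)=J(0,0)$. Place the rest of $J$ on further points $o_1,\dots,o_N$, where $o_k$ has cost $k$, and orient it towards higher cost.

Condition (1) holds at $z_0$, and holds with equality at $z_1,\dots,z_{N+1}$. The chain uses $57w/8$ of $J(1,2)=9w$, so $o_1$ has $out-in=15w/8$ and mass $31w/8$. For $2\le k<N$ the chain uses a fraction $\mu^{k+2}/9^k\le1/16$ of $J(k,k+1)$. So at $o_k$,
$$out-in\ge\Big(\frac{15}{16}\cdot\frac34-\frac1{12}\Big)p(k)>\frac{p(k)}5 .$$
Hence the landscape is in $\mathcal C(1/5)$.

Both neighbours of $z_2$ are better than $z_2$, so a descent never moves to it from a neighbour. To reach $z_0$, a descent method must therefore draw one of $z_0,z_1,z_2$ blindly. These points have total probability $q+(1+\mu)^2w=91q/16$. Its gain is less than $6$.

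**Rare neighbours matter.** Fix $1\le j\le N-2$. Subtract $\mu^jw$ from $J(j,j)$ and $J(N,N)$, and add it to $J(j,N)$ and $J(N,j)$. This preserves $p$ and changes no entry of $pn$ by more than $6^{-j}$.

Orient the new table upwards. Place between inner cells the loop at level $0$, weight $\mu^kw$ from $k$ to $k+1$ for each $k<j$, and the new arc from $j$ to $N$. Place everything else between outer cells. Each whole level in $A$ satisfies (F2), and the inner cells of levels $1,\dots,j$ satisfy it with equality, so the outer cells satisfy it too.

The resulting landscape has expansion $1/5$, and its inner cells form an isolated set of mass at most $6\mu^jq$. By Lemma 1, the guaranteed gain falls from $\Omega(\mu^N/N^2)$ to at most $6\mu^j$. With $j=\lfloor N/2\rfloor$, an exponentially small change in $pn$ removes half of the exponent.

## 6 Conclusion

For symmetric neighbourhoods, cost probabilities and neighbour cost probabilities alone guarantee a gain of at most two. Once expansion is added, the guaranteed gain is governed by a linear program, and flat-histogram search attains it up to the factors in Theorem 8. The benchmark shows that this guarantee can be exponentially weaker than the level model predicts, and exponentially stronger than any descent method can secure.

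The results have three limits. The factor between the bounds grows with the number of cost levels. The general lower bound either relaxes the expansion slightly or excludes a small set of its values. Finally, the hard landscapes are abstract graphs, so a method that exploits the geometry of bit strings or tours may do better. Determining the guarantee for prescribed statistics on one of those fixed graphs is a natural next problem.

## A Proof of Lemmas

### A.1 Lemma 3 (Orientation)

Suppose (1) holds, and sum it over $S\subseteq X_A$. Arcs inside $S$ cancel, leaving
$$\phi\pi(S)\le a(S,X\setminus S)-a(X\setminus S,S)\le Q(S,X\setminus S). \tag{3}$$

Conversely, assume expansion. Orient all weight between $X_A$ and its complement away from $X_A$, and orient the weight outside $X_A$ arbitrarily.

Each unordered pair $\{x,y\}$ in $X_A$ must now deliver a supply $Q(x,y)$ to its two ends as incoming weight. A loop has supply $Q(x,x)/2$. Condition (1) gives each point $x$ the capacity $(1-\phi)\pi(x)/2$.

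By the supply–demand theorem (Gale, 1957), delivery is possible if, for every $S\subseteq X_A$, the total supply of the pairs inside $S$ is at most the total capacity of $S$. This says $Q(S,S)\le(1-\phi)\pi(S)$, which is the expansion condition. ∎

### A.2 Lemma 4 (Steps and energy)

For $x\notin T$ put $W(x)=\pi(x)(1+1/\bar p(x))$. A step from $x$ is blind with probability $\pi(x)/W(x)$. With probability $c(x,y)/W(x)$ it draws the neighbour $y$ and either moves there or stops there.

The probability of stopping at each step is bounded below, so all the following expectations are finite. Write the expected number of steps taken from $x$ as $W(x)g(x)$, and put $g=0$ on $T$. The expected number of blind steps is then
$$V=1+\sum_x\pi(x)g(x).$$
Equating expected arrivals at $x\notin T$ with expected departures gives
$$\pi(x)\big(V-g(x)\big)=\sum_y c(x,y)\big(g(x)-g(y)\big). \tag{4}$$
At a point where $g$ is largest, the right side is nonnegative. So $g\le V$ everywhere, and
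$$flat(t)=1+\sum_{x\notin T}W(x)g(x)\le1+V\sum_{k>t}\big(1+p(k)\big)\le1+\kappa V .$$

Multiply (4) by $g(x)$ and sum over $x$. Since $c$ is symmetric,
$$\sum_x\pi(x)g(x)\big(V-g(x)\big)=\frac12\sum_{x,y}c(x,y)\big(g(x)-g(y)\big)^2 .$$
For $\psi=1-g/V$ it follows that
$$V^2\mathcal E(\psi)=\sum_x\pi(x)\big[(V-g(x))^2+g(x)(V-g(x))\big]=V\sum_x\pi(x)\big(V-g(x)\big)=V .$$
Thus $V=1/\mathcal E(\psi)$. ∎

### A.3 Lemma 5 (Cutting)

Fix an orientation $a$ satisfying (1). We decompose it into paths whose arc weights shrink geometrically, and then cut each path at its cheapest position.

**Paths.** Define a finite measure $\nu$ on finite or infinite sequences $(y_0,y_1,\dots)$. The initial pair, with $y_0\notin X_A$, has weight $a(y_1,y_0)$. For $i\ge1$ the sequence stops at $y_i$ if $y_i\notin X_A$. Otherwise it continues to $z$ with probability $\mu\,a(z,y_i)/out(y_i)$, and stops with the remaining probability. By (1), the continuation probabilities sum to at most $1$.

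Give the $i$th arc, which runs from $y_i$ to $y_{i-1}$, the weight $\mu^{1-i}$. We claim that
$$a(x,y)=\int\sum_{i\ge1}\mu^{1-i}\,\mathbf 1[\,y_i=x,\ y_{i-1}=y\,]\;d\nu . \tag{5}$$
Indeed, $\mu^{1-i}$ times the measure of a possible prefix $(y_0,\dots,y_i)$ is
$$a(y_i,y_{i-1})\prod_{j=1}^{i-1}\frac{a(y_j,y_{j-1})}{out(y_j)} .$$
Consider the Markov chain with transition probabilities $a(z,z')/out(z)$, started at $y$. The right side of (5) is $a(x,y)$ times the probability that this chain is eventually outside $X_A$. By (3), every nonempty subset of $X_A$ has an arc of positive weight leaving it. So that probability is $1$, proving (5).

**The table.** Label each position of each path inner or outer. If the path avoids $T$, label every position outer. Otherwise let $h$ be its first position in $T$, and put
$$\rho_j=\mu^j\,\bar p(y_j),\qquad \rho=\max\{1,\rho_0,\dots,\rho_{h-1}\}.$$
If $\rho=1$, label every position inner. If $\rho>1$, take the first $j$ with $\rho_j=\rho$. Label positions $0,\dots,j$ outer and all later positions inner.

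Each position now has a level and a label, and hence a cell. Integrating the arc weights against $\nu$ gives a table $B$.

- (F1) follows from (5).
- (F2) holds path by path. Position $i\ge1$ has outgoing weight $\mu^{1-i}$ and incoming weight at most $\mu^{-i}$, and position $0$ is outside $X_A$.
- (F3) holds because arcs run towards earlier positions, and the outer positions form an initial segment avoiding $T$.

A path avoiding $T$ contributes nothing to the objective (2). A wholly inner path contributes at most $2\sum_{i\ge1}\mu^{1-i}=1+1/\phi$. A path cut at $j$ contributes $\mu^{-j}/\bar p(y_j)=1/\rho$ to the sum over levels. Its inner mass is at most
$$\mu^{-j}\Big(1+\frac2{\mu-1}\Big)=\frac{\mu^{-j}}{\phi}\le\frac1{\phi\rho}.$$
In both cases a path meeting $T$ contributes at most $2/(\phi\rho)$.

**The energy.** For a path meeting $T$, put
$$D=\psi(y_0)^2+\sum_{i=1}^h\frac{\mu^{1-i}\big(\psi(y_i)-\psi(y_{i-1})\big)^2}{\max\{\bar p(y_i),\bar p(y_{i-1})\}},$$
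and put $D=0$ for other paths. We have $\nu(y_0=x)\le\pi(x)$. Together with (5), this gives
$$\int D\,d\nu\le\mathcal E(\psi). \tag{6}$$
On a path meeting $T$ we have $\psi(y_h)=1$ and $\bar p(y_h)=0$. The Cauchy–Schwarz inequality therefore gives
$$1\le D\Big(1+\sum_{i=1}^h\mu^{i-1}\max\{\bar p(y_i),\bar p(y_{i-1})\}\Big)\le D\Big(1+2\sum_{j=0}^{h-1}\rho_j\Big). \tag{7}$$

The path may be long, but only its last few terms can be comparable with $\rho$. For $j<h$,
$$\rho_j\le\mu^j\le2^m\mu^{-(h-1-j)}\rho_{h-1}.$$
Since also $\rho_j\le\rho$, comparison with an integral gives
$$\sum_{j=0}^{h-1}\rho_j\le\rho\sum_{i\ge0}\min\{1,2^m\mu^{-i}\}\le\rho\Big(1+\frac{1+m\ln2}{\ln\mu}\Big).$$
Now $\ln\mu\ge2\phi$, $\rho\ge1$ and $m\ge1$, so the last bracket in (7) is at most $5m\rho/\phi$. Hence $1/\rho\le5mD/\phi$.

Every path therefore contributes at most $10mD/\phi^2$ to the objective. Integrating and using (6) completes the proof. ∎

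## B Proofs of the remaining theorems

### B.1 Theorem 9 (Conductance)

Since $\pi(X_A)\le1/2$, conductance $\phi$ implies expansion $\phi$ on $A$. So Theorem 6 applies.

If some target level is outside $A$, then $\varepsilon\ge q>1/(2\kappa)$ and the lower bound is trivial. Otherwise take the landscape of Theorem 7, and merge the cells of each level outside $A$ into one point. Let $U$ consist of the inner cells with level in $A$. Then $T\subseteq U$ and $\pi(U)\le\varepsilon$. A merged point $v$ has $Q(v,U)\le\varepsilon\le2\kappa\varepsilon\pi(v)$, and the other points outside $U$ satisfy the bound in Theorem 7. Lemma 1 gives the required number of steps.

It remains to check conductance. Let $\pi(S)\le1/2$. If $S$ contains no merged point, Theorem 7 gives $Q(S,X\setminus S)\ge(\phi-4\varepsilon)\pi(S)$.

Otherwise $\pi(S)>1/(2\kappa)$. Let $S'$ be the union of the levels whose merged point or outer cell is in $S$. The sets $S$ and $S'$ differ only within $U$. The boundary of $S'$ is determined by $J$, so the hypothesis on $J$ gives
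$$Q(S',X\setminus S')\ge\phi\min\{\pi(S'),1-\pi(S')\}\ge\phi(\pi(S)-\varepsilon).$$
Moving points of total mass at most $\varepsilon$ changes the boundary by at most $\varepsilon$. Thus
$$Q(S,X\setminus S)\ge\phi\pi(S)-2\varepsilon\ge(\phi-4\kappa\varepsilon)\pi(S).\qquad∎$$

### B.2 Theorem 10 (Fixed neighbourhood size)

Choose a rational optimal table, and let $B'$, $Q$, $\pi$ and $U$ be as in Theorem 7. We replace each cell by many points with $n$ ports each.

**The graph.** For a cell $v$, put $d=n\,in(v)/\pi(v)$, and define a random pattern of ports.

- The number $I$ of in-ports is $\lfloor d\rfloor$ or $\lceil d\rceil$, with mean $d$.
- Each in-port independently has type $(v',v)$ with probability $B'(v',v)/in(v)$.
- Each of the $n-I$ out-ports independently has type $(v,v')$ with probability $B'(v,v')/out(v)$.

Give $v$ exactly $Z\pi(v)$ points. Here $Z$ is a large integer chosen so that each pattern can be assigned to exactly its share of these points. There are then $nZB'(v,v')$ in-ports of type $(v,v')$, and equally many out-ports. Join them by a uniformly random bijection, independently for each type.

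Every outcome is an $n$-regular multigraph with statistics $J$. Since $I\le d+1$, Lemma 3 gives expansion $\phi-4\varepsilon-2/n$ on $A$.

**The search.** Call a point *exposed* if it is in an inner cell or has a neighbour in one. In an outer cell $v$, only in-ports lead to inner cells. Each does so with a probability $\beta$ satisfying
$$d\beta=nQ(v,U)/\pi(v)\le2n\varepsilon .$$
So a blind step draws an exposed point with probability at most $\varepsilon+2n\varepsilon\le3n\varepsilon$.

Next fix a type joining two outer cells, and choose one of its in-ports uniformly. The owner has on average $\mathbb E[I(I-1)]/d\le d$ other in-ports, because $\operatorname{Var}I\le d$. For a uniformly chosen out-port, the owner has on average $\mathbb E[I(n-I)]/(n-d)\le d$ in-ports. Port types within a pattern are independent, so in either case the owner is exposed with probability at most $d\beta\le2n\varepsilon$.

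Until an exposed point is drawn, every requested port has a type joining two outer cells. If its partner is not yet known, that partner is uniform among the unrevealed opposite ports of the type. For large $Z$, each of the first $\ell=\lfloor1/(6n\varepsilon)\rfloor$ steps therefore draws the first exposed point with conditional probability at most $3n\varepsilon$.

With probability at least $1/2$ the method thus needs more than $\ell$ steps. Its expected number of steps, averaged over the bijections, is at least $(\ell+1)/2\ge1/(12n\varepsilon)$. Some choice of bijections attains at least this average. ∎

### B.3 Theorem 11 (Bounded cost difference)

**Lower bound on $\varepsilon$.** Put $L=\lfloor(s-t)/b\rfloor$ and take any funnel table. For $0\le\ell\le L$, let $S_\ell$ be the set of inner cells of cost at most $t+\ell b$, and put $S_{-1}=\emptyset$.

Let $e_\ell$ be the weight from $S_\ell$ to the other inner cells, and $e'_\ell$ the weight in the reverse direction. Let $\sigma_\ell$ be the weight from $S_\ell\setminus S_{\ell-1}$ to outer cells.

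Summing (F2), in the form (1), over $S_0$ gives $e_0-e'_0+\sigma_0\ge\phi q$. No arc jumps over the shell $S_\ell\setminus S_{\ell-1}$. For $\ell\ge1$, summing (F2) over this shell therefore gives
$$e_\ell+e'_{\ell-1}+\sigma_\ell\ge\mu(e_{\ell-1}+e'_\ell).$$
Since $\mu\ge1$, it follows that $e_\ell-e'_\ell+\sigma_\ell\ge\mu(e_{\ell-1}-e'_{\ell-1})$. Hence
$$\phi q\le\mu^{-L}e_L+\sum_{\ell=0}^L\mu^{-\ell}\sigma_\ell . \tag{8}$$

Apply (8) to a wholly inner table, with target $t+\ell b$. This shows that $\phi p(k)\le\mu^{\ell-L}$ whenever $k\le t+\ell b$ and $\ell\le L$. The same bound is trivial for $\ell=L+1$.

Return to the original table. An arc counted in $\sigma_\ell$ ends at a level $k\le t+(\ell+1)b$, so $\mu^{-\ell}\le\mu^{1-L}/(\phi p(k))$. Since $e_L\le M$, inequality (8) gives
$$\phi q\le\frac{\mu^{1-L}}{\phi}\Big(M+\sum_k\frac{\alpha(k)}{p(k)}\Big),$$
which is the first claim.

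**Upper bound on $\varepsilon$.** Under the further assumptions, orient $J$ towards higher cost. Every level in $A$ then satisfies $out\ge\mu\,in$, and in particular $J(k,k+1)\ge\mu J(k-1,k)$.

Place between inner cells all weight within the target levels, together with weight $\mu^{k-t}J(t,t+1)$ from level $k$ to level $k+1$ for each $t\le k\le s$. The preceding inequality shows that this much weight is available. Place all remaining weight between outer cells.

For $t<k\le s$, the inner cell satisfies (F2) with equality, so the outer cell also satisfies it. No arc joins an inner cell to an outer cell, and
$$M\le q+2q\sum_{k=t}^{s}\mu^{k-t}\le\frac{3\mu^{s-t}q}{\phi}.$$
This bounds $\varepsilon$. The table also defines a landscape in $\mathcal C(\phi)$ whose inner cells form an isolated set. Lemma 1 applied to that set gives the bound on $best(\phi)$. ∎
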